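# Universal Portfolios with Side Information Are Near-Optimal for Every Risk-Averse Investor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An investor trades for $T$ periods with policies that are linear in $p$ items of side information, without knowing the market distribution. We compare her with an investor who knows the distribution and follows the optimal dynamic strategy for her utility of terminal wealth. We prove that Cover's universal portfolio, started with $\binom{T+p}{p}$ times as much capital, second-order stochastically dominates every dynamic strategy in every i.i.d. or exchangeable market. One strategy is therefore optimal for all risk-averse investors at once, up to a fee of $p\ln(T+1)/T$ per period. The factor is exactly minimax, even if the utility is known and an arbitrarily large historical sample is available. For bounded returns the optimal factor has order $T^{(p+1)/2}$. This follows from a dimension-free theorem that turns any regret bound for logarithmic wealth into stochastic dominance over all dynamic strategies. In particular, a regularized kernel policy trained with logarithmic utility serves every risk-averse investor at a fee of $O(1/\sqrt T)$. We extend the results to preferences that are not risk averse and to persistent side information.

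**KEYWORDS**

Dynamic portfolio optimization; Utility maximization; Side information; Stochastic dominance; Universal portfolio

## 1. Introduction

Long-term portfolio selection has been studied in two traditions. The first maximizes the expected utility of terminal wealth by dynamic programming (Mossin 1968). It respects the investor's preferences but requires the market distribution. The second maximizes the growth rate of wealth, which Cover (1991) showed can be done without knowing that distribution. Growth is, however, the objective of the logarithmic investor only. Merton and Samuelson (1974) showed that the growth-optimal portfolio does not become approximately optimal for other investors as the horizon grows.

Bazier-Matte and Delage (2020) brought learning theory to the first tradition. They bounded the certainty equivalent lost by a one-period investor who learns, from data, a policy of the type introduced by Brandt et al. (2009). They asked how such guarantees depend on the amount of side information. They also left open how to train a dynamic policy and what could be guaranteed for it.

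This paper answers the dynamic question, and the answer joins the two traditions: the training need not use the investor's utility. We measure suboptimality by the factor $K$ by which initial capital must be multiplied to match the best fully informed strategy. There are four contributions.

1. In every exchangeable market, Cover's portfolio achieves $K=\binom{T+p}{p}$ simultaneously for all concave utilities. No algorithm can guarantee a smaller factor, however much historical data it has.
2. For bounded i.i.d. returns, the best static policy in hindsight dominates every dynamic strategy with $K=O(\sqrt T)$, in any dimension. The optimal factor for a learner is then of order $T^{(p+1)/2}$.
3. With arbitrarily many features, or with kernels, regularized empirical maximization of logarithmic utility achieves $\ln K=O(\sqrt T)$. This order is optimal.
4. Polynomial factors also hold for first-order dominance under bounded returns, and for finite-state Markov side information with no mixing assumption.

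The literature on universal portfolios compares logarithmic wealth. Cover and Ordentlich (1996) obtained the factor $\binom{T+p}{p}$ against *static* portfolios, and Ordentlich and Cover (1998) showed that the optimal factor for that comparison has order $T^{p/2}$. Other work treats ergodic markets (Algoet 1992), continuous side information (Bhatt et al. 2022) and changing comparators (Zhang et al. 2026). In i.i.d. markets, pathwise bounds against static portfolios cover power utilities, because their optimal strategies are static. For other utilities the optimal strategy generally depends on current wealth and on the date. No useful pathwise bound holds against all dynamic strategies, so we compare laws of wealth instead.

The closest earlier idea we know is due to Merhav (2011). For finite alphabets, he showed by the method of types that a single strategy can attain the optimal exponential rate of all exponential moments of a cost, under every memoryless source. The asymptotic duality between power utility and the probability of reaching a target appears in Pham (2003), Stutzer (2003) and Puhalskii and Stutzer (2016), for known market models. Our statements hold at finite horizons, for general return distributions and for all concave utilities. To our knowledge, neither stochastic dominance of a universal portfolio over all dynamic strategies nor its price has been established before.

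Section 2 gives the model. Section 3 finds the exact factor for general returns, and Section 4 treats bounded returns. Section 5 covers the big data regime. Sections 6 and 7 contain the extensions, and Section 8 concludes. Proofs are in the appendix.

## 2. Model and Assumptions

In period $t$ the investor sees side information $X_t$, takes a position, and observes a return $R_t$. The risk-free rate is zero. In each of the three models of Bazier-Matte and Delage (2020), a policy $q$ multiplies wealth by

$$g(q,Z_t):=1+\langle q,Z_t\rangle .$$

Here $Z_t=R_tX_t$ for one risky asset, $Z_t=\boldsymbol X_t^\top\boldsymbol R_t$ for several assets, and $Z_t=R_t\Phi(X_t)$ for a kernel with feature map $\Phi$. Policies belong to a known nonempty, closed, bounded, convex subset $\mathcal Q$ of a separable Hilbert space, and $Z_t$ takes values in a set $\mathcal Z$. The following assumption is in force throughout.

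**Assumption 1.** *Wealth cannot become negative: $g(q,z)\ge0$ for all $q\in\mathcal Q$ and $z\in\mathcal Z$.*

A *strategy* selects each $q_t\in\mathcal Q$ as a measurable function of the earlier pairs $(X_s,R_s)$ and of an independent random seed. Its position is thus linear in the current features, with coefficients that depend arbitrarily on the past. Its terminal wealth is

$$W_T=\prod_{t\le T}g(q_t,Z_t).$$

We write $G_T(q)$ for the wealth of the static strategy $q_t\equiv q$, and $G_T^\star:=\max_{q\in\mathcal Q}G_T(q)$. A market is called i.i.d., or exchangeable, if the pairs $(X_t,R_t)_{t\le T}$ are.

Write $W'\succeq_2W$ if $\mathbb E\,u(W')\ge\mathbb E\,u(W)$ for every nondecreasing concave $u$ on $(0,\infty)$, extended to $0$ by its limit, for which both expectations are defined.

**Definition.** A strategy with wealth $\hat W_T$ has *capital factor* $K$ over a class of markets if $K\hat W_T\succeq_2W_T$ for every market in the class and every strategy.

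The competing strategy may be tailored to both the market and the utility. Let $\mathrm{CE}_u(W):=u^{-1}(\mathbb E\,u(W))$ be the certainty equivalent. After rescaling, the definition gives, for every strictly increasing concave $u$,

$$\mathrm{CE}_u(\hat W_T)\ \ge\ \sup_{\text{strategies}}\mathrm{CE}_u\big(e^{-\varphi T}W_T\big),\qquad \varphi:=\frac{\ln K}{T}.$$

No risk-averse investor would therefore gain by paying a fee of $\varphi$ per period to a manager who knows the market and optimizes for her.

**Example.** A static policy cannot have a small capital factor, even in a known market. Let $\mathcal Q=[-1,1]$, and let $Z_t$ be i.i.d., equal to $1/2$ with probability $3/4$ and to $-1/2$ otherwise. If $q\le1/2$, a risk-neutral investor needs $K\ge(10/9)^T$ to match the policy $1$. If $q\ge1/2$, an investor with $u(w)=\min(w,1)$ needs $K\ge(4/3)^T$ to match cash. This applies in particular to the growth-optimal policy.

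Given a probability measure $\mu$ on $\mathcal Q$, the *mixture strategy* of Cover (1991) is

$$\hat q_t=\frac{\int q\,G_{t-1}(q)\,\mu(dq)}{\int G_{t-1}(q)\,\mu(dq)},\qquad\text{with wealth}\qquad \hat W_T=\int G_T(q)\,\mu(dq).\tag{1}$$

It depends on neither the market distribution, the utility nor the horizon.

## 3. Suboptimality bounds for all risk-averse investors

This section needs no bound on returns or features.

**Assumption 2.** *$\mathcal Q$ is a subset of $\mathbb R^p$ with nonempty interior.*

**Theorem 1.** *Under Assumption 2, let $\mu$ be uniform on $\mathcal Q$. In every exchangeable market, for every $T$ and every strategy,*

$$\binom{T+p}{p}\,\hat W_T\ \succeq_2\ W_T .$$

The fee is at most $p\ln(T+1)/T$. Mixtures of i.i.d. laws are exchangeable, so the theorem also covers a Bayesian investor with any prior.

The proof conditions on the unordered collection of observations. The market then behaves like a shuffled deck of cards. We show that a player who knows the contents of the deck and counts cards has expected wealth at most $\binom{T+p}{p}\hat W_T$. Since $\hat W_T$ does not depend on the order of the cards, Jensen's inequality finishes the proof.

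For the converse we give the learner two advantages. An *algorithm with $n$ samples* is a strategy that also receives $n$ independent historical observations from the market. It only has to serve one known utility, $u_\alpha(w)=(1-e^{-\alpha w})/\alpha$.

Call $K$ *unattainable* if, for every $n\ge0$, there is an $\alpha>0$ with the following property. For every algorithm with $n$ samples, some i.i.d. market on $\mathcal Z$ and some strategy satisfy

$$\mathbb E\,u_\alpha(K\hat W_T)<\mathbb E\,u_\alpha(W_T).$$

**Theorem 2.** *Consider long-only investment in $p$ risky assets and cash, so that $\mathcal Q=\{q\ge0:\sum_jq_j\le1\}$ and $\mathcal Z=[-1,\infty)^p$. For all $p$ and $T$, every $K<\binom{T+p}{p}$ is unattainable.*

The uniform mixture is known to be suboptimal for the usual comparison with static portfolios. Theorems 1 and 2 show that it is exactly minimax for the comparison with dynamic expected utility maximizers.

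## 4. Suboptimality bounds under bounded returns

The proof of Theorem 2 uses very large returns. We now exclude them and drop the restriction on dimension.

**Assumption 3.** *There are constants $0<a\le b$ such that $a\le g(q,z)\le b$ on $\mathcal Q\times\mathcal Z$.*

Put $B:=\ln(b/a)$ and

$$K_0:=2e^{2+11B}\big(1+B\sqrt T\big).$$

**Theorem 3.** *Under Assumption 3, consider an i.i.d. market. For each $y>0$ there is a policy $q\in\mathcal Q$ such that, for every strategy,*

$$\mathbb E\min\big(K_0G_T(q),y\big)\ \ge\ \mathbb E\min(W_T,y).$$

*Consequently $K_0G_T^\star\succeq_2W_T$ for every strategy.*

The policy is optimal for a power utility whose exponent is chosen to suit $y$, or is a limit of such policies. Large deviation estimates would compare probabilities up to a multiplicative error, which is not enough for dominance. We move the entire error into initial capital, uniformly in $y$ and in the market. To do so, we combine a local estimate in the style of Bahadur and Ranga Rao (1960) with the Neyman–Pearson argument used in quantile hedging (Föllmer and Leukert 1999).

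**Corollary 1.** *Under Assumption 3, any strategy that satisfies $\ln G_T^\star-\ln\hat W_T\le\mathcal R$ on every path has capital factor $K_0e^{\mathcal R}$ over i.i.d. markets.*

Every pathwise regret bound for online portfolio selection is thus a guarantee for all risk-averse investors against all dynamic strategies. To find the optimal order, we take norm bounds like those of Bazier-Matte and Delage (2020), with $\rho$ in the role of their $\bar r\xi$.

**Assumption 4.** *$\mathcal Q$ is the unit ball, and $\mathcal Z$ is the centered ball of radius $\rho\in(0,1)$.*

This implies Assumption 3 with $B=\ln\frac{1+\rho}{1-\rho}$. We write $L:=\rho/(1-\rho)$.

**Theorem 4.** *Under Assumption 4 in $\mathbb R^p$, there are constants $c,C>0$, depending only on $p$ and $\rho$, with the following properties.*

*(a) A mixture strategy has capital factor $CT^{(p+1)/2}$ over i.i.d. markets, for all $T$.*

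*(b) For all large $T$, the factor $cT^{(p+1)/2}$ is unattainable.*

Compared with the classical order $T^{p/2}$, competing with all utilities and all dynamic strategies costs as much as one additional feature. The proof of (a), together with (b), also shows that the order $\sqrt T$ in Theorem 3 cannot be improved.

## 5. Big Data and kernels

When $p$ is large or infinite, we use the regularized problem of Bazier-Matte and Delage (2020). We restrict it to $\mathcal Q$, solve it again in each period, and replace the investor's utility by the logarithm:

$$\hat q_t:=\operatorname*{argmax}_{q\in\mathcal Q}\ \sum_{s<t}\ln\big(1+\langle q,Z_s\rangle\big)-\lambda\|q\|^2 .\tag{2}$$

**Corollary 2.** *Under Assumption 4, in any dimension, strategy (2) with $\lambda=L\sqrt{T/2}$ has a capital factor over i.i.d. markets that satisfies*

$$\ln K\le L\sqrt{2T}+\ln K_0 .$$

*If the dimension is at least $16T$, every capital factor of every strategy satisfies $\ln K\ge\rho\sqrt T/16$.*

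Refitting is essential, as the example in Section 2 shows. A cautious investor cares mostly about atypical paths on which the growth-optimal policy does badly. Strategy (2) adapts to those paths as they occur.

## 6. Extension to investors who are not risk averse

Write $W'\succeq_1W$ if $\mathbb P(W'\ge y)\ge\mathbb P(W\ge y)$ for all $y$. This order covers loss probabilities, value-at-risk and all increasing utilities. Let $G_T(q,q',\tau)$ be the wealth from using $q$ in the first $\tau$ periods and $q'$ afterwards.

**Theorem 5.** *Under Assumption 3, consider an i.i.d. market. For each $y>0$ there are $q,q'\in\mathcal Q$ and a deterministic $\tau\in\{0,\dots,T\}$ such that, for every strategy,*

$$\mathbb P\big(K_0G_T(q,q',\tau)\ge y\big)\ \ge\ \mathbb P(W_T\ge y).$$

*Consequently, a single strategy satisfies $K\hat W_T\succeq_1W_T$ in all i.i.d. markets and against all strategies. One can take $K=K_0(T+1)\binom{T+p}{p}^2$ under Assumptions 2 and 3, and $K=K_0(T+1)e^{2L\sqrt{2T}}$ under Assumption 4.*

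## 7. Extension to persistent side information

Predictors such as volatility are persistent, and their changes are correlated with returns. Optimal strategies then hedge against changes in the predictor, even for power utilities.

Suppose that a state $S_t\in\{1,\dots,k\}$ is observed before $q_t$ is chosen, and that strategies may use it. In this section the observations are the variables $S_t$ and $Z_t$. Call the market *Markov* if the conditional law of $(Z_t,S_{t+1})$ given the past is a fixed function of $S_t$.

**Theorem 6.** *Under Assumption 2, run a separate uniform mixture (1) for each state, using only the periods spent in that state. This strategy has capital factor $(1+T/k)^{k(p+1)}$ over all Markov markets.*

This is the strategy of Cover and Ordentlich (1996). The theorem assumes no irreducibility, stationarity or mixing.

Continuous side information can have arbitrary dynamics, provided it is exogenous.

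**Theorem 7.** *Under Assumptions 2 and 3, let $(S_t)$ be any process in $[0,1]^d$. Let $Z_t=f(S_t,\varepsilon_t)$, where $f$ takes values in $\mathcal Z$ and the shocks $\varepsilon_t$ are i.i.d. and independent of $(S_t)$. Suppose that $s\mapsto\ln g(q,f(s,e))$ is $\gamma$-Lipschitz in the maximum norm for all $q$ and $e$. Partition $[0,1]^d$ into $N^d$ equal cubes and run a uniform mixture in each. This strategy has a capital factor with*

$$\ln K\le\gamma T/N+pN^d\ln(T+1).$$

A suitable $N$ gives a fee of $O\big((\ln T/T)^{1/(d+1)}\big)$. If $Z_t$ is the vector of asset returns and $\mathcal Q$ is the set of feasible portfolios, the competitors in Theorems 6 and 7 include all nonlinear, history-dependent uses of the side information.

## 8. Discussion

The objection of Merton and Samuelson applies to the growth-optimal policy, which has an exponential capital factor in the example of Section 2. It does not apply in the same way to algorithms that learn that policy with small pathwise regret. Such algorithms are within a vanishing fee of the dynamic optimum for every risk-averse investor. The smallest possible fee is exactly $T^{-1}\ln\binom{T+p}{p}$ in the worst case. For bounded returns it is $\frac{p+1}{2T}\ln T+O(1/T)$ in fixed dimension and of order $T^{-1/2}$ in high dimension.

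These are long-horizon guarantees, and the fees are large over short horizons. We have ignored transaction costs. The lower bounds in Theorems 2 and 4 use high risk aversion and rare outcomes, so historical data may still help a moderately risk-averse investor. We do not know the optimal exponent in Theorem 5, or the optimal fee for continuous side information that is driven by the same shocks as returns.

## References

Algoet P. 1992. Universal schemes for prediction, gambling and portfolio selection. Annals of Probability. 20(2).

Bahadur RR, Ranga Rao R. 1960. On deviations of the sample mean. Annals of Mathematical Statistics. 31(4).

Bazier-Matte T, Delage E. 2020. Generalization bounds for regularized portfolio selection with market side information. INFOR. 58(2).

Bhatt A, Ryu JJ, Kim YH. 2022. On universal portfolios with continuous side information. arXiv:2202.02431.

Blum A, Kalai A. 1999. Universal portfolios with and without transaction costs. Machine Learning. 35(3).

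Brandt MW, Santa-Clara P, Valkanov R. 2009. Parametric portfolio policies: Exploiting characteristics in the cross-section of equity returns. Review of Financial Studies. 22(9).

Cover TM. 1991. Universal portfolios. Mathematical Finance. 1(1).

Cover TM, Ordentlich E. 1996. Universal portfolios with side information. IEEE Transactions on Information Theory. 42(2).

Diaconis P, Freedman D. 1980. De Finetti's theorem for Markov chains. Annals of Probability. 8(1).

Föllmer H, Leukert P. 1999. Quantile hedging. Finance and Stochastics. 3(3).

Merhav N. 2011. On optimum strategies for minimizing the exponential moments of a given cost function. arXiv:1103.2882.

Merton RC, Samuelson PA. 1974. Fallacy of the log-normal approximation to optimal portfolio decision-making over many periods. Journal of Financial Economics. 1(1).

Mossin J. 1968. Optimal multiperiod portfolio policies. Journal of Business. 41(2).

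Ordentlich E, Cover TM. 1998. The cost of achieving the best portfolio in hindsight. Mathematics of Operations Research. 23(4).

Pham H. 2003. A large deviations approach to optimal long term investment. Finance and Stochastics. 7(2).

Puhalskii AA, Stutzer MJ. 2016. On minimising a portfolio's shortfall probability. arXiv:1602.02192.

Shalev-Shwartz S. 2012. Online learning and online convex optimization. Foundations and Trends in Machine Learning. 4(2).

Shtarkov YM. 1987. Universal sequential coding of single messages. Problems of Information Transmission. 23(3).

Singer Y. 1997. Switching portfolios. International Journal of Neural Systems. 8(4).

Stutzer M. 2003. Portfolio choice with endogenous utility: A large deviations approach. Journal of Econometrics. 116.

van Aardenne-Ehrenfest T, de Bruijn NG. 1951. Circuits and trees in oriented linear graphs. Simon Stevin. 28.

van Beek P. 1972. An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete. 23.

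Zhang YJ, Wang YX, Zhao P, Jamieson K. 2026. Universal dynamic portfolios. arXiv:2609.34643.

## 9. Appendix

### 9.1. Proof of Theorem 1

A *deck* is a finite collection of cards. Each card carries a value $z\in\mathcal Z$ and possibly other information. For a deck $D$ with $m$ cards, and $\mu$ uniform on $\mathcal Q$, define

$$I(D):=\int\prod_{z\in D}g(q,z)\,\mu(dq),\qquad V(D):=\binom{m+p}{p}I(D).$$

In particular $V(\emptyset)=1$. The next lemma is an infinitesimal form of the shrinking argument of Blum and Kalai (1999).

**Lemma 9.1.** *For every deck with $m\ge1$ cards and every $q_0\in\mathcal Q$,*

$$\frac1m\sum_{z\in D}g(q_0,z)\,V(D\setminus z)\le V(D).$$

**Proof.** For $0\le s<1$, the map $q\mapsto(1-s)q+sq_0$ sends $\mathcal Q$ into itself and has Jacobian $(1-s)^p$. Since $g$ is nonnegative and affine in $q$,

$$(1-s)^p\int\prod_{z\in D}\big[(1-s)g(q,z)+s\,g(q_0,z)\big]\,\mu(dq)\le I(D).$$

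The left side is a polynomial in $s$ that equals $I(D)$ at $s=0$. Its derivative there is therefore nonpositive, which gives

$$\sum_{z\in D}g(q_0,z)\,I(D\setminus z)\le(m+p)\,I(D).$$

Multiply by $\frac1m\binom{m-1+p}{p}$ and use $\frac{m+p}{m}\binom{m-1+p}{p}=\binom{m+p}{p}$. $\square$

**Lemma 9.2.** *Let decks $D_1,\dots,D_k$ be shuffled uniformly and independently. A player with initial wealth one draws all the cards, one at a time. Before each draw she chooses a nonempty deck and a policy $q$, using the cards already seen and an independent seed. Drawing $z$ multiplies her wealth by $g(q,z)$. Then her expected final wealth is at most $\prod_sV(D_s)$.*

**Proof.** Given the past, the next card is uniform among those left in the chosen deck. By Lemma 9.1, current wealth times the product of $V$ over the remaining decks is a supermartingale. It starts at $\prod_sV(D_s)$ and ends at the final wealth. $\square$

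To prove Theorem 1, run the strategy on an independent uniform permutation of the $T$ observations. By exchangeability, this leaves the law of $W_T$ unchanged. Conditionally on the original observations, Lemma 9.2 with one deck bounds the expected wealth by $\binom{T+p}{p}\hat W_T$. Conditional Jensen's inequality and monotonicity of $u$ give

$$\mathbb E\,u(W_T)\le\mathbb E\,u\Big(\tbinom{T+p}{p}\hat W_T\Big).\qquad\square$$

### 9.2. Proof of Theorem 2

Fix $z_0,\dots,z_p\in\mathcal Z$ and identify market paths on these points with words $x\in\{0,\dots,p\}^T$. Suppose that positive weights $\nu_j$ satisfy

$$\sum_j\nu_j\,g(q,z_j)\le\kappa\qquad\text{for all }q\in\mathcal Q,$$

and put $\nu(x):=\prod_t\nu_{x_t}$. Summing over the letters from last to first shows that every strategy satisfies

$$\sum_x\nu(x)W_T(x)\le\kappa^T.\tag{3}$$

Call a function $\ell(x)=\sum_t\theta_{x_t}$ a *floor* if $\theta_p>\max_{j<p}\theta_j$ and some deterministic strategy has $W_T(x)\ge\ell(x)$ for all $x$. Additive constants can be absorbed into $\theta$. The next lemma reduces both of our lower bounds to a sum of the kind introduced by Shtarkov (1987).

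**Lemma 9.3.** *Let $\mathcal L$ be a finite family of floors. Then $K$ is unattainable whenever*

$$K\kappa^T<\sum_x\nu(x)\max_{\ell\in\mathcal L}\ell(x)^+ .$$

**Proof.** Fix $n$. To each $\ell\in\mathcal L$ associate the i.i.d. market in which $z_j$ has probability proportional to $e^{\alpha\theta_j}$. The word $x$ then has probability $e^{\alpha\ell(x)}/C_\ell$, where $C_\ell$ is a normalizing constant. For large $\alpha$, in each of these markets, the historical sample consists of $n$ copies of $z_p$ with probability at least $1/2$.

Take any algorithm. Let $w(x)\ge0$ be its terminal wealth on $x$ after that historical sample, averaged over its seed. In the market associated with $\ell$, the strategy that dominates $\ell$ satisfies

$$\mathbb E\,e^{-\alpha W_T}\le(p+1)^T/C_\ell .$$

By Jensen's inequality, for each $x$,

$$\mathbb E\,e^{-\alpha K\hat W_T}\ge\tfrac12\,e^{\alpha(\ell(x)-Kw(x))}/C_\ell .$$

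If the algorithm matches these strategies in all these markets, it follows that

$$Kw(x)\ge\max_{\ell\in\mathcal L}\ell(x)^+-\alpha^{-1}\ln\big(2(p+1)^T\big)\qquad\text{for all }x.$$

Multiply by $\nu(x)$ and sum. This contradicts (3) once $\alpha$ exceeds a threshold that does not depend on the algorithm. $\square$

For Theorem 2, let $N$ be large. Put $c_0=0$ and $c_j=(T+1)^{j-1}$ for $j\ge1$. Take

$$z_0=-\mathbf 1,\qquad z_j=-\mathbf 1+N^{c_j}e_j\quad(j\ge1),\qquad \nu_j=N^{-c_j}.$$

Write $b_0=1-\sum_jq_j$ and $b_j=q_j$ for the portfolio weights. Then $g(q,z_0)=b_0$ and $g(q,z_j)=b_0+b_j/\nu_j$ for $j\ge1$. Hence we may take $\kappa=1+p/N$.

Every payoff $H\ge0$ with $\sum_x\nu(x)H(x)\le1$ is dominated by the wealth of a strategy. To see this, choose a probability $\pi\ge\nu H$ on words and use its successive conditional probabilities as portfolio weights. Since $g(q,z_j)\ge b_j/\nu_j$ for all $j$, the wealth is at least $\pi/\nu\ge H$.

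Let $v(x):=\sum_tc_{x_t}$, so that $\nu(x)=N^{-v(x)}$. The base-$(T+1)$ digits of $v(x)$ determine the letter counts of $x$, so $v$ takes $\binom{T+p}{p}$ integer values. Fix $\epsilon\in(0,1)$. For each value $i$, taken on $m_i$ words, define

$$\ell_i(x):=\frac{(1-\epsilon)N^{i}}{m_i}\,\big(1+v(x)-i\big).$$

This is nonpositive when $v(x)<i$. Thus $\sum_x\nu(x)\ell_i(x)^+=1-\epsilon+O(1/N)$, and each $\ell_i$ is a floor for large $N$.

The words with $v(x)=i$ contribute at least $1-\epsilon$ to the sum in Lemma 9.3. That sum is therefore at least $(1-\epsilon)\binom{T+p}{p}$. Given $K<\binom{T+p}{p}$, choose $\epsilon$ small and then $N$ large. $\square$

### 9.3. Proof of Theorem 3

We use the Berry–Esseen inequality in the following form (van Beek 1972). If a sum of independent variables $Y_t$ has variance $s^2>0$, its standardized distribution function differs from the standard normal one by at most $s^{-3}\sum_t\mathbb E|Y_t-\mathbb EY_t|^3$.

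Put $h:=1+5B$ and $\Delta:=2(1+B\sqrt T)$, so that $K_0=\Delta e^{2h+B}$.

**Lemma 9.4.** *Let $\Sigma$ be a sum of $T$ independent variables, each confined to an interval of length $B$. Then $\mathbb P(|\Sigma-\mathbb E\Sigma|\le h)\ge1/\Delta$.*

**Proof.** The standard deviation $s$ of $\Sigma$ is at most $B\sqrt T/2$. If $s\le h/2$, Chebyshev's inequality gives probability at least $3/4$.

Otherwise, the Berry–Esseen error is at most $B/s$. The normal measure of $[-v,v]$ is at least $0.47v$ for $0\le v\le2$. The probability is therefore at least

$$\frac{0.47h-2B}{s}\ge\frac{0.47}{s}\ge\frac1\Delta .\qquad\square$$

**Power-optimal policies.** Write $g_q:=g(q,Z_1)$ and, for real $\beta$,

$$M(q,\beta):=\mathbb E\,g_q^\beta,\qquad m(q,\beta):=\frac{\mathbb E[g_q^\beta\ln g_q]}{M(q,\beta)} .$$

The set $\mathcal Q$ is weakly sequentially compact, and weak convergence of $q$ gives pointwise convergence of $g_q$. By bounded convergence, $M$ and $m$ are jointly sequentially continuous. All limits of policies below are weak limits along subsequences.

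For $\beta<1$, let $q_\beta$ maximize $\mathbb E\,g_q^\beta/\beta$, or $\mathbb E\ln g_q$ when $\beta=0$. By concavity, the maximizers are characterized by the first-order condition

$$\mathbb E\big[g_q\,g_{q_\beta}^{\beta-1}\big]\le M(q_\beta,\beta)\qquad\text{for all }q\in\mathcal Q.\tag{4}$$

By strict concavity, $g_{q_\beta}$ is almost surely unique. Condition (4) is preserved under limits, so $m(\beta):=m(q_\beta,\beta)$ is continuous on $(-\infty,1)$. For the same reason, a limit $q_1$ of $q_\beta$ as $\beta\uparrow1$ maximizes $\mathbb E\,g_q$.

Fix $y>0$, and define $\zeta$ and $\bar m$ by

$$\zeta:=y/K_0,\qquad T\bar m:=\ln\zeta+h .$$

By continuity, one of the following three cases holds.

**Case 1: $m(\beta)=\bar m$ for some $\beta<1$.** Put $G:=G_T(q_\beta)$, $M:=M(q_\beta,\beta)$ and $Y:=G^{\beta-1}/M^T$. Applying (4) conditionally in each period gives $\mathbb E[W_TY]\le1$ for every strategy.

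Under the probability $d\tilde{\mathbb P}:=GY\,d\mathbb P$, the periods are independent and $\ln G$ has mean $\ln\zeta+h$. Lemma 9.4 gives $\tilde{\mathbb P}(\zeta\le G\le\zeta e^{2h})\ge1/\Delta$. With $\phi:=\min(W_T/y,1)$, we obtain

$$\mathbb E\big[Y\mathbf 1_{G\ge\zeta}\big]=\tilde{\mathbb E}\big[G^{-1}\mathbf 1_{G\ge\zeta}\big]\ge\frac{1}{\Delta\zeta e^{2h}}\ge\frac1y\ge\mathbb E[Y\phi].$$

Let $c:=\zeta^{\beta-1}/M^T$. Since $\beta<1$, we have $Y\le c$ on $\{G\ge\zeta\}$ and $Y\ge c$ elsewhere. As $0\le\phi\le1$, this gives the pointwise inequality

$$c\,(\mathbf 1_{G\ge\zeta}-\phi)\ge Y(\mathbf 1_{G\ge\zeta}-\phi).$$

Taking expectations yields

$$\mathbb P(K_0G\ge y)\ge\mathbb E\min(W_T/y,1).\tag{5}$$

The claim follows because $\mathbb E\min(K_0G,y)\ge y\,\mathbb P(K_0G\ge y)$.

**Case 2: $m(\beta)>\bar m$ for all $\beta<1$.** Let $\beta<0$ and $M:=M(q_\beta,\beta)$. Jensen's inequality under the density $g_{q_\beta}^\beta/M$ gives $1/M\ge e^{-\beta m(\beta)}$. Hence $M\le e^{\beta\bar m}$. By Markov's inequality,

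$$\mathbb P\big(g_{q_\beta}<e^{\bar m-\epsilon}\big)\le e^{\beta\epsilon}\qquad\text{for every }\epsilon>0.$$

Let $q$ be a limit of $q_\beta$ as $\beta\to-\infty$. Fatou's lemma shows that $g_q\ge e^{\bar m}$ almost surely. Thus $G:=G_T(q)\ge\zeta$ almost surely, and (5) holds again.

**Case 3: $m(\beta)<\bar m$ for all $\beta<1$.** Then $m(q_1,1)\le\bar m$. Put $G:=G_T(q_1)$ and $M:=M(q_1,1)$. Every strategy has $\mathbb EW_T\le M^T$.

Under $d\tilde{\mathbb P}:=(G/M^T)\,d\mathbb P$, the mean of $\ln G$ is at most $\ln\zeta+h$. Lemma 9.4 gives $\tilde{\mathbb P}(G\le\zeta e^{2h})\ge1/\Delta$. Therefore

$$\mathbb E\min(K_0G,y)=K_0M^T\,\tilde{\mathbb E}\min(1,\zeta/G)\ge\frac{K_0M^T}{\Delta e^{2h}}\ge M^T\ge\mathbb E\min(W_T,y).$$

This proves the first assertion. It implies $\mathbb E\min(K_0G_T^\star,y)\ge\mathbb E\min(W_T,y)$ for all $y$. Both variables lie in a compact subinterval of $(0,\infty)$. On that interval, any nondecreasing concave utility is a constant plus a nonnegative mixture of the functions $\min(\cdot,y)$. This gives the second assertion, and Corollary 1 follows at once. $\square$

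### 9.4. Proof of Theorem 4

**(a)** Let $\mu$ be the law of the first $p$ coordinates $q$ of a uniform point $\omega$ on the unit sphere of $\mathbb R^{p+1}$. Fix a path, a maximizer $q^\star$ of $G_T$, and a point $\omega^\star$ on the sphere that projects to $q^\star$.

The cap $\{\|\omega-\omega^\star\|\le T^{-1/2}\}$ has probability at least $c_pT^{-p/2}$. By symmetry, the mean of $\omega$ on the cap is $(1-\eta)\omega^\star$, where $\eta$ is the mean of $\|\omega-\omega^\star\|^2/2$. Thus $0\le\eta\le1/(2T)$. Taylor's theorem gives

$$\ln g(q,z)\ge\ln g(q^\star,z)+\frac{\langle q-q^\star,z\rangle}{g(q^\star,z)}-\frac{L^2}{2}\|q-q^\star\|^2 .$$

The mean of $\ln G_T(q)$ on the cap is therefore at least $\ln G_T^\star-(L+L^2)/2$. By Jensen's inequality,

$$\hat W_T\ge c_p\,e^{-(L+L^2)/2}\,T^{-p/2}\,G_T^\star .$$

Now apply Corollary 1.

**(b)** We use Lemma 9.3, and all constants below depend only on $p$ and $\rho$. Let $z_0,\dots,z_p$ be the vertices of a centered regular simplex of radius $\rho$. Take $\nu_j=1/(p+1)$ and $\kappa=1$.

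The map $q\mapsto(g(q,z_j))_j$ is an affine bijection from $\mathbb R^p$ onto the vectors of $\nu$-mean one. Hence there is a $\delta>0$ such that every such vector with entries in $[e^{-\delta},e^\delta]$ comes from a policy in $\mathcal Q$.

Suppose that a payoff $H>0$ has $\nu$-mean one, and that changing one letter changes $\ln H$ by at most $\delta$. Then the martingale $\mathbb E_\nu[H\mid x_1,\dots,x_t]$ has successive ratios in $[e^{-\delta},e^\delta]$. So $H$ is the terminal wealth of a strategy.

Choose a compact set $U$ of strictly positive probability vectors $f$, with nonempty interior in the simplex, on which

$$f_p>\max_{j<p}f_j\qquad\text{and}\qquad\ln\big(f_p/\min_jf_j\big)\le\delta/2 .$$

For $f\in U$ with $Tf$ integral, put $f(x):=\prod_tf_{x_t}$. Let $\Gamma_f$ be the common value of $f(x)/\nu(x)$ on the words with letter counts $Tf$. Define

$$v(x):=\ln\frac{f(x)}{\nu(x)\Gamma_f},\qquad\eta_f:=\sum_xf(x)e^{-|v(x)|/2},\qquad H_f:=\frac{\Gamma_f}{\eta_f}\,e^{v-|v|/2}.$$

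The payoff $H_f$ has $\nu$-mean one, and changing one letter changes $\ln H_f$ by at most $3\delta/4$. It is therefore the wealth of a strategy.

We have $e^{v-|v|/2}\ge(1+v)/2$ for all real $v$. For $v\ge0$ this follows from $e^{v/2}\ge1+v/2$. For $-1\le v\le0$ it follows from $e^{3v/2}\ge e^{-1/2}(1+v)$, and for $v<-1$ it is trivial. Hence

$$\ell_f:=\frac{\Gamma_f\,(1+v)}{2\eta_f}$$

is a floor.

Under $f$, the variable $v$ is a centered sum of $T$ bounded i.i.d. terms, whose variance is bounded below uniformly on $U$. By Berry–Esseen, it lies in any unit interval with probability $O(T^{-1/2})$. Summing over unit intervals gives $\eta_f=O(T^{-1/2})$.

On the words with counts $Tf$ we have $\nu(x)\ell_f(x)=f(x)/(2\eta_f)$. By Stirling's formula, these words have total $f$-probability of order $T^{-p/2}$. They therefore contribute at least a constant times $T^{(1-p)/2}$ to the sum in Lemma 9.3. For large $T$ there are at least a constant times $T^p$ choices of $f$, and their sets of words are disjoint. The sum is thus at least a constant times $T^{(p+1)/2}$. $\square$

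### 9.5. Proof of Corollary 2

We use Theorem 2.11 of Shalev-Shwartz (2012). For convex $L$-Lipschitz losses and a $\sigma$-strongly convex regularizer $\psi$, following the regularized leader has regret at most $\max\psi-\min\psi+TL^2/\sigma$.

The losses $-\ln g(\cdot,z)$ are convex and $L$-Lipschitz on $\mathcal Q$, and $\psi=\lambda\|\cdot\|^2$ has $\sigma=2\lambda$. The regret is therefore at most $\lambda+TL^2/(2\lambda)=L\sqrt{2T}$. Corollary 1 gives the upper bound.

For the lower bound, put $N=16T$ and take orthonormal vectors $e_1,\dots,e_N$. Draw independent uniform signs $\sigma_j$. Given the signs, let $Z_t$ be i.i.d. and uniform on $\{\rho\sigma_je_j\}_{j\le N}$. The policy $N^{-1/2}\sum_j\sigma_je_j$ has logarithmic wealth

$$T\ln(1+\rho/\sqrt N)\ge\rho\sqrt T/8 .$$

A learner has seen fewer than $T$ signs before each period. The conditional mean of $Z_t$ therefore has norm at most $\rho\sqrt T/N$. Since $\ln(1+x)\le x$, her expected logarithmic wealth is at most $\rho\sqrt T/16$. Some choice of signs thus forces $\ln K\ge\rho\sqrt T/16$. $\square$

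### 9.6. Proof of Theorem 5

Keep the notation of Section 9.3. In Cases 1 and 2, inequality (5) already gives the first assertion.

Consider Case 3. If $g_q\le e^{\bar m}$ almost surely for every $q$, then $W_T\le\zeta e^h<y$ almost surely and there is nothing to prove. Otherwise, the convex function

$$\Lambda(\beta):=\max_{q\in\mathcal Q}\ln M(q,\beta)$$

satisfies $\Lambda(\beta)-\beta\bar m\to\infty$ as $\beta\to\infty$. Let $\beta$ minimize this difference on $[1,\infty)$.

If $q'$ attains $\Lambda(\beta')$ for some $\beta'\ge1$, then $m(q',\beta')$ is a subgradient of $\Lambda$ at $\beta'$. Minimality of $\beta$ gives

$$\big(m(q',\beta')-\bar m\big)(\beta'-\beta)\ge0 .$$

Let $\beta'$ tend to $\beta$ from each side. We obtain policies $q^+$ and $q^-$ that attain $\Lambda(\beta)$ and whose means $m^\pm:=m(q^\pm,\beta)$ satisfy $m^-\le\bar m\le m^+$. If $\beta=1$, we take $q^-=q_1$.

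Since $m^+-m^-\le B$, there is a $\tau\in\{0,\dots,T\}$ with

$$T\bar m\le\tau m^++(T-\tau)m^-\le T\bar m+B .$$

Put $G:=G_T(q^+,q^-,\tau)$ and $d\tilde{\mathbb P}:=G^\beta e^{-T\Lambda(\beta)}d\mathbb P$. The periods are independent under $\tilde{\mathbb P}$. As $\zeta e^{2h+B}=y/\Delta$, Lemma 9.4 gives $\tilde{\mathbb P}(\zeta\le G\le y/\Delta)\ge1/\Delta$. Using $\beta\ge1$,

$$\mathbb P(G\ge\zeta)\ge e^{T\Lambda(\beta)}\,(y/\Delta)^{-\beta}\,\Delta^{-1}\ge e^{T\Lambda(\beta)}y^{-\beta}.$$

Every strategy has $\mathbb EW_T^\beta\le e^{T\Lambda(\beta)}$. By Markov's inequality, the right side is at least $\mathbb P(W_T\ge y)$. This proves the first assertion.

For the second, take a strategy whose pathwise regret is at most $\mathcal R$ at every horizon up to $T$. As in switching portfolios (Singer 1997), divide capital equally among $T+1$ copies, and restart copy $\tau$ after period $\tau$. On every path, the combined wealth satisfies

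$$(T+1)\,e^{2\mathcal R}\,\hat W_T\ge\max_{q,q',\tau}G_T(q,q',\tau).$$

For the uniform mixture, Lemma 9.2 applied to a static policy gives $e^{\mathcal R}=\binom{T+p}{p}$. For strategy (2), Section 9.5 gives $\mathcal R=L\sqrt{2T}$. $\square$

### 9.7. Proof of Theorem 6

Generate the market from independent infinite decks, one for each state. The cards of deck $s$ are i.i.d., with the law of $(Z_t,S_{t+1})$ given $S_t=s$. In each period we draw the next card of the current deck, and that card points to the next deck.

Fix $S_1$ and counts $(n_s)$ that sum to $T$. Let $E$ be the event that deck $s$ is used exactly $n_s$ times in the first $T$ periods, for every $s$. We claim that $E$ is invariant under permutations of the first $n_s-1$ cards of each deck. This is the last-exit argument of van Aardenne-Ehrenfest and de Bruijn (1951); see also Diaconis and Freedman (1980).

To prove the claim, take an outcome in $E$, with final state $s^\star=S_{T+1}$. Truncate deck $s$ to $n_s$ cards and permute all but its bottom card. Replay from $S_1$ until a card is requested from an exhausted deck. Counting the start as an arrival, the number of arrivals available at $s$ is $n_s+\mathbf 1_{s=s^\star}$. The replay can therefore stop only at $s^\star$. When it stops, every card that points to an exhausted deck has been used.

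Suppose that some deck is not exhausted. Among such decks, choose the one whose bottom card has the latest original date $t$. That card is unused, so it points to an unexhausted deck $S_{t+1}\ne s^\star$. Hence $t<T$, and deck $S_{t+1}$ contains the card of date $t+1$. This contradicts the choice of $t$. The replay thus uses all $T$ cards, which proves the claim.

For each visited state, let $D_s$ be the unordered collection of its $n_s$ cards, and let $z_s$ be its bottom card. Condition on $S_1$, on $E$, on the cards $z_s$ and on the collections $D_s\setminus z_s$. By the claim, these collections are shuffled uniformly and independently.

Bound the return on each bottom card by its maximum over $\mathcal Q$, and apply Lemma 9.2 to the other cards. The conditional expectation of $W_T$ is at most

$$\prod_{s:\,n_s\ge1}V(D_s\setminus z_s)\max_{q\in\mathcal Q}g(q,z_s)\ \le\ \prod_{s:\,n_s\ge1}n_sV(D_s),$$

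where the inequality keeps a single term of Lemma 9.1.

Our strategy has wealth $\hat W_T=\prod_sI(D_s)$, which is determined by the conditioning. Moreover $n\binom{n+p}{p}\le(n+1)^{p+1}$, and $\prod_s(n_s+1)\le(1+T/k)^k$ by the inequality of arithmetic and geometric means. Conditional Jensen's inequality completes the proof. $\square$

### 9.8. Proof of Theorem 7

Let $\bar S_t$ be the center of the cube containing $S_t$, and put $\bar Z_t:=f(\bar S_t,\varepsilon_t)$. For every $q$, the logarithms of $g(q,Z_t)$ and $g(q,\bar Z_t)$ differ by at most $\gamma/(2N)$.

Condition on the whole process $(S_t)$ and on the unordered collection of shocks in each cube. These collections are then independently shuffled decks $\bar D_c$, with card values $\bar Z_t$. Apply Lemma 9.2 to $\prod_tg(q_t,\bar Z_t)$. The conditional expectation of $W_T$ is at most

$$J:=e^{\gamma T/(2N)}\prod_cV(\bar D_c),$$

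so $J\succeq_2W_T$. Finally, on every path,

$$J\le e^{\gamma T/(2N)}(T+1)^{pN^d}\prod_cI(\bar D_c)\le e^{\gamma T/N}(T+1)^{pN^d}\,\hat W_T .\qquad\square$$
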